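# Experiments for Causal Mediation in a Survival Setting: The Sharp Trade-off between Subjects and Waves of Enrolment

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) define direct and indirect effects on survival through a stochastic intervention that gives treated subjects the mediator dynamics of living controls. They suggest learning those dynamics in a separate experiment. We determine how many subjects an experiment needs to estimate their mediation formula to within $\varepsilon$, uniformly over the number of visits and over finite mediator sets. We work without covariates or censoring, allow mediators to be set at will, and allow them to share unmeasured causes.

Suppose controls survive to the last visit with probability at least $\delta$ along every mediator path. If controls are only observed, the infimum of the attainable errors is $(1-\delta)/\{2(1+\delta)\}$, however many subjects are enrolled. The same barrier applies to all experiments if mediators and survival may be confounded in the control arm.

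Without such confounding, replaying control paths on further controls removes the barrier. For $\delta\le1/2$, $\varepsilon\le1/100$ and $r$ successive waves of enrolment,

$$\frac{\delta^{-1-1/r}}{\varepsilon^{2}\,\min\{r,\;1+r^{-1}\log_2(1/\delta)\}}$$

subjects are necessary and sufficient, up to absolute constants. If the bound $\delta$ is replaced by a polynomial tail of order $\alpha$, root-$n$ estimation is possible exactly when $\alpha>\alpha_r$, where $\alpha_1=2$, $\alpha_2=(\sqrt{13}-1)/2$ and $\alpha_r\downarrow1$.

## 1 Introduction

A treatment may prolong life partly through a variable that is measured repeatedly, such as the dose of a concomitant drug. This pathway is hard to isolate because the mediator ceases to exist at death. Zheng and van der Laan (2012), henceforth ZvdL, address the difficulty with the stochastic interventions of Didelez et al. (2006). A subject is treated, and at each visit the mediator is drawn from its distribution among living controls with the same mediator history. ZvdL identify the resulting survival probability $\psi$, derive its efficient influence function, and construct multiply robust estimators. Later work allows time-varying confounders and flexible estimation (Zheng and van der Laan, 2017; Díaz et al., 2023; Wang et al., 2023).

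An attraction of this definition is that it describes an experiment. ZvdL note that an unknown control mediator distribution would have to come from a separate controlled experiment. We ask how large that experiment must be.

If controls never die, the answer is easy. Pair each treated subject with a control donor and copy the donor's mediators. This yoked trial needs $O(\varepsilon^{-2})$ subjects for error $\varepsilon$, however complicated the mediator process is. When the donor can die, the path to be copied may end early, and no other control need share its history. We prove three results about this situation.

1. Observing controls is not enough, and we find the exact error barrier. If control survival is confounded with the mediators, no experiment passes the barrier, although $\psi$ can still be identified (Theorem 1).
2. Without that confounding, it is enough to intervene on the mediators of *controls*. We find the optimal number of subjects, with absolute constants, for every number of waves of enrolment (Theorem 2).
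3. Under a polynomial tail condition on survival, the number of waves can change the rate of convergence. We find the rate, apart from one logarithmic factor at a critical exponent (Theorem 3).

Designs that manipulate a mediator were studied by Imai et al. (2013), mainly for identification at one time point. Moreno-Betancur et al. (2021) map interventional effects to target trials. We know of no earlier sample size bounds for such experiments when mediator paths are cut short by death.

The closest lower bounds concern observational data with very many strata (Robins and Ritov, 1997; Zeng et al., 2024). Theorem 1(ii) is an instance of that phenomenon, and its constant is in the spirit of Aronow and Lee (2013). Those bounds do not cover an investigator who can intervene.

Our design combines known tools. A waiting time estimates a reciprocal probability (Haldane, 1945; Neu and Bartók, 2013). Effort is divided across scales as in multilevel Monte Carlo (Giles, 2008). Random shifts of geometric schedules are familiar from online bidding (Chrobak et al., 2008). Trade-offs between samples and rounds are known for bandits and coin problems (Perchet et al., 2016; Agarwal et al., 2017; Gao et al., 2019), and Lee and Valiant (2021) prove fully adaptive lower bounds for mixtures of coins. Our main contribution is the matching pair of bounds in each of Theorems 2 and 3, with lower bounds that cover arbitrary adaptive manipulation of the mediators.

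Section 2 defines the parameter and the experiments. Sections 3 and 4 state the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Data, Parameter of Interest and Experiments

### 2.1 The mediation formula

A treatment $A\in\{0,1\}$ is assigned at baseline. At each visit $t=1,\dots,t_0$, a living subject has a mediator $Z_t$ in a finite set, followed by a death indicator $dN_t$:

$$Z_t=f_{Z_t}(A,Z_1,\dots,Z_{t-1},U),\qquad dN_t=f_{dN_t}(A,Z_1,\dots,Z_t,U).$$

The unmeasured variable $U$ is i.i.d. across subjects and otherwise arbitrary. Let $T$ be the visit of death, with $T=\infty$ if there is none. Let $T(a,z)$ be its value when treatment is set to $a$ and the mediator path to $z=(z_1,\dots,z_{t_0})$.

Among unmanipulated controls alive at the start of visit $t$, let $g_t$ be the conditional law of $Z_t$ given earlier mediators. Let $q_t$ be their conditional probability of surviving visit $t$ given $Z_1,\dots,Z_t$. Define

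$$G(z)=\prod_{t\le t_0}g_t(z_t\mid z_1,\dots,z_{t-1}),\qquad Q(z)=\prod_{t<t_0}q_t(z_1,\dots,z_t),\qquad S(z)=P\{T(1,z)>t_0\}.$$

We assume $q_t>0$ for $t<t_0$ along histories of positive $G$-probability, so that $G$ is well defined. The parameter of ZvdL, for $(a,a')=(1,0)$, is

$$\psi=\sum_zG(z)S(z).$$

Their natural direct and indirect effects compare $\psi$ with the survival probabilities of the two arms, under their identifiability conditions. Those two probabilities can be estimated by simple averages.

A subject *completes* if it reaches the last visit. For an unmanipulated control, the completion indicator $R=I(T\ge t_0)$ satisfies

$$P(R=1,\ Z=z)=G(z)Q(z).\tag{1}$$

We consider the following conditions.

**U.** $P\{T(0,z)\ge t_0\}=Q(z)$ whenever $G(z)>0$.

**P($\delta$).** $Q(z)\ge\delta$ whenever $G(z)>0$.

**P($\alpha,K$).** $G\{z:Q(z)\le u\}\le Ku^\alpha$ for all $u>0$, where $\alpha>0$ and $K\ge1$.

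Condition U says that mediators and survival are unconfounded in the control arm. It follows, by the g-formula, from condition I4 of ZvdL's Theorem 3 with $a=0$. Condition P($\delta$) is a cumulative form of their survival positivity condition P3, which gives $\delta=\delta_N^{t_0-1}$. Condition P($\alpha,K$) is a weak overlap condition of the kind studied by Khan and Tamer (2010).

Let $\mathcal M_\delta$ be the class of models satisfying U and P($\delta$). Let $\mathcal M_{\alpha,K}$ be the class satisfying U and P($\alpha,K$).

### 2.2 Protocols

An *$r$-wave protocol* enrols $r$ cohorts, each after follow-up of the previous one has ended. The investigator chooses the size of each cohort and the treatments. At each visit the investigator sees the natural mediator value of every living cohort member, and may overwrite any of these values. Every choice may depend on everything seen so far and on external randomization. Subjects may thus be yoked in real time, or manipulated for a while and then released. The protocol ends by reporting an estimate $\hat\psi$.

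A protocol is *$\varepsilon$-accurate* on a class if $P(|\hat\psi-\psi|\le\varepsilon)\ge3/4$ for every model in it with the given horizon and mediator set. Let $n_r(\varepsilon;\mathcal M)$ be the least $n$ such that, for every $t_0$ and every finite mediator set, some $r$-wave protocol with at most $n$ subjects is $\varepsilon$-accurate on $\mathcal M$. We write $r=\infty$ when the number of waves is unrestricted.

All our lower bounds use *binary models*. In these the mediators are binary, control hazards are at most $1/2$, and natural mediators in the treated arm are fair coins. A treated subject survives past $t_0$ exactly when $Z_{t_0}=1$. With randomized treatment, these models satisfy ZvdL's identifiability conditions for $(a,a')=(1,0)$, with positivity constants $\delta_Z=\delta_N=1/3$.

## 3 Observing the Control Arm

Call a protocol *passive* if it never overwrites a control's mediator. Observational studies are passive. So is the plan of following controls to learn the $g_t$ and then intervening on treated subjects.

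**Theorem 1.** *Let $0<\delta<1$ and $\varepsilon_\delta=(1-\delta)/\{2(1+\delta)\}$.*

*(i) There is a passive one-wave protocol with $2k$ subjects whose estimate has absolute bias at most $\varepsilon_\delta$ and variance at most $1/k$ under P($\delta$). Condition U is not needed.*

*(ii) Let $\varepsilon<\varepsilon_\delta$. For every $n\ge2$ there is a horizon $t_0=O_{\varepsilon,\delta}(\log n)$ at which no passive protocol with at most $n$ subjects is $\varepsilon$-accurate on the binary models in $\mathcal M_\delta$. This holds for any number of waves.*

*(iii) If condition U is dropped from the class, (ii) holds for all protocols, passive or not.*

In words, identifying $\psi$ from observational data uses unconfoundedness in the treated arm. Estimating it by an experiment whose size does not depend on the horizon requires a restriction on confounding in the *control* arm. The theorem does not conflict with the asymptotics of ZvdL, which hold the horizon and the distribution fixed.

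## 4 Intervening in the Control Arm

### 4.1 Optimal numbers of subjects

Put $m_r(x)=\min\{r,1+x/r\}$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all integers $r\ge1$, all $0<\delta\le1/2$ and all $0<\varepsilon\le1/100$,*

$$c\,\frac{\delta^{-1-1/r}}{\varepsilon^2\,m_r(\log_2(1/\delta))}\ \le\ n_r(\varepsilon;\mathcal M_\delta)\ \le\ C\,\frac{\delta^{-1-1/r}}{\varepsilon^2\,m_r(\log_2(1/\delta))}.$$

*The lower bound already holds for binary models with $t_0=O(\log(1/(\varepsilon\delta)))$.*

One wave therefore needs of order $\delta^{-2}\varepsilon^{-2}$ subjects, and two waves need of order $\delta^{-3/2}\varepsilon^{-2}$. The fully adaptive order is $\delta^{-1}\varepsilon^{-2}$. It is attained exactly when $r$ is at least of order $\log(1/\delta)$.

For the tail class, define

$$\gamma_j=1+(1+\alpha)+\dots+(1+\alpha)^{j-1}.$$

Let $\alpha_r$ be the unique positive solution of $(\alpha-1)\gamma_r=1$. Set $1/\gamma_\infty=0$ and $\alpha_\infty=1$.

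**Theorem 3.** *Fix $\alpha>0$, $K\ge1$ and $r\in\{1,2,\dots,\infty\}$. For small $\varepsilon$, with constants depending only on $(\alpha,K,r)$, the quantity $n_r=n_r(\varepsilon;\mathcal M_{\alpha,K})$ satisfies*

- $n_r\asymp\varepsilon^{-2}$ *if* $\alpha>\alpha_r$;
- $\varepsilon^{-2}\log(1/\varepsilon)\lesssim n_r\lesssim\varepsilon^{-2}\log^2(1/\varepsilon)$ *if* $\alpha=\alpha_r$;
- $n_r\asymp\varepsilon^{-1-(1+1/\gamma_r)/\alpha}$ *if* $\alpha<\alpha_r$.

*The lower bounds already hold for binary models with $t_0=O(\log(1/\varepsilon))$.*

The first thresholds are $\alpha_1=2$, $\alpha_2=(\sqrt{13}-1)/2\approx1.30$ and $\alpha_3\approx1.13$. At $\alpha=3/2$, for example, one wave gives error of order $n^{-3/7}$ and two waves give $n^{-1/2}$.

The upper bounds need neither overlap between the mediator laws of the two arms nor unconfoundedness in the treated arm. The lower bounds also constrain calendar time when enrolment is not divided into waves.

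**Proposition 1.** *Let $r$ be finite and $0<\kappa<1$. Allow subjects to enter at arbitrary, adaptively chosen times, with visits one time unit apart. For all sufficiently large $t_0$, the $r$-wave lower bounds of Theorems 2 and 3 hold for every trial that lasts at most $(r+1-\kappa)t_0$.*

### 4.2 The replay estimator

Let $Z$ be the path of an unmanipulated control, the *donor*. If the donor completes, impose $Z$ on one treated subject and let $Y$ indicate its survival past $t_0$. Also impose $Z$ on further controls, the *followers*, and let $J$ be the index of the first follower to complete. Under U, $J$ is geometric with mean $1/Q(Z)$. By (1),

$$E(RYJ)=\psi.$$

To fit this into $r$ waves, we split $J$ into scales:

$$\xi_0=RY,\qquad \xi_d=RY\{\min(J,2^d)-\min(J,2^{d-1})\}\quad(d\ge1).$$

A *group of level $d$* uses a schedule of positive integers $k_1\le\dots\le k_r=2^d$ and runs as follows.

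1. In wave 1, enrol the donor, the treated subject and $k_1$ followers. Copy the donor's mediators in real time. If the donor does not complete, stop and record $\xi_d=0$.
2. In wave $j\ge2$, if no follower has yet completed, enrol $k_j-k_{j-1}$ more followers on the same path.

This determines $\xi_d$. We run independent groups in parallel, average $\xi_d$ within each level $d=0,\dots,D$, and add the averages. Appendix A2 gives the schedules and the numbers of groups.

Informally, the paths that need many followers are rare among completing donors. Each wave discards easier paths, so the next wave can spend more on those that remain. Appendix A3 shows that no protocol can do this substantially faster.

## 5 Summary and Discussion

When controls can die, observing them does not give an experiment for ZvdL's parameter whose size is independent of the horizon. Replaying their paths does, provided control survival is unconfounded. The price of a short trial is then given by Theorems 2 and 3.

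The upper bounds assume that mediators can be set exactly, which is realistic only for some mediators. We have omitted covariates and censoring. The lower bounds carry over to any larger class that contains ours.

The lower bounds of Section 4 use an unmeasured cause shared by the mediators at different visits. ZvdL allow such causes. We make no claim about the smaller model in which mediator errors are independent across visits. The power of the logarithm at $\alpha=\alpha_r$ also remains open.

## Appendix A1

### A common layout for the lower bounds

The visits consist of $L$ *label visits*, then a block of *risk visits*, then the last visit $t_0$. The treated arm is as in the definition of a binary model, so $S(z)=z_{t_0}$.

Each control carries a *tag* $V$, uniform on $\{0,1\}^L$. Its natural mediator at visit $t\le L$ is $V_t$, whatever was set earlier. The values actually in force at these visits form its *label* $X$. Natural mediators at risk visits are fair coins that affect nothing. Controls die only at risk visits. All further random inputs are independent of each other and of the tags.

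Every string $x\in\{0,1\}^L$ has a *type* $\tau(x)$. The types are drawn i.i.d. once, before the trial, and each realization defines a model. Under $G$ the label is uniform. Hence $\psi$ is the average over $x$ of the probability that the last natural mediator is 1 when $X=V=x$.

Treated subjects carry no information about the model, so we absorb them into the protocol's randomization. The tags of $n$ controls are distinct except with probability at most $n^2 2^{-L}$.

### Proof of Theorem 1

(i) Yoke $k$ treated subjects to $k$ donors, and put

$$\hat\psi=\frac12+\frac{2}{1+\delta}\cdot\frac1k\sum_{i=1}^kR_i\Big(Y_i-\frac12\Big).$$

The variance is at most $1/k$. By (1), the bias is

$$\sum_zG(z)\Big\{S(z)-\frac12\Big\}\Big\{\frac{2Q(z)}{1+\delta}-1\Big\}.$$

The two braces are at most $1/2$ and $(1-\delta)/(1+\delta)$ in absolute value.

(ii) Use $b=\lceil\log_2(1/\delta)\rceil$ risk visits. A string is *frail* with probability $1/(1+\delta)$ and *robust* otherwise. A subject with a frail label has hazard $1-\delta^{1/b}\le1/2$ at each risk visit. A subject with a robust label has hazard zero. Under hypothesis $h\in\{0,1\}$, the last natural mediator is $h$ for frail labels and $1-h$ for robust labels. These models lie in $\mathcal M_\delta$.

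In a passive protocol $X=V$. Given distinct tags, and averaging over types, the controls are independent. The law of the death time does not depend on $h$. A control is frail and completes with probability $\delta/(1+\delta)$, and is robust and completes with the same probability. The last mediator of a completer is therefore a fair coin under both hypotheses. So the two laws of the data are within total variation distance $n^2 2^{-L}$.

The mean of $\psi$ over the types is $1/2+\varepsilon_\delta$ when $h=1$ and $1/2-\varepsilon_\delta$ when $h=0$. Its variance is at most $2^{-L}/4$. Take

$$2^L\ge\max\{16n^2,\ 4(\varepsilon_\delta-\varepsilon)^{-2}\}.$$

By Chebyshev's inequality, an $\varepsilon$-accurate protocol has $P(\hat\psi>1/2)\ge11/16$ when $h=1$ and $P(\hat\psi>1/2)\le5/16$ when $h=0$. This contradicts the total variation bound of $1/16$.

(iii) Let the hazards and the last natural mediator depend on $\tau(V)$ instead of $\tau(X)$. The law of an unmanipulated subject is unchanged, and so are $G$, $Q$, $S$ and $\psi$. Interventions now have no effect on a control's natural mediators or survival. The argument for (ii) therefore applies to every protocol. ∎

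## Appendix A2

We prove the upper bounds. Write

$$h(k)=\sum_zG(z)Q(z)\{1-Q(z)\}^k,\qquad B(k)=\sum_zG(z)e^{-kQ(z)}.$$

By (1) and U, $h(k)=P(R=1,\ J>k)$. Since $xe^{-x/2}\le1$, we have $h(k)\le B(k/2)/k$. Since $E\{\min(J,k)\mid Z\}=\{1-(1-Q)^k\}/Q$,

$$0\le\psi-\sum_{d=0}^DE\xi_d\le B(2^D).\tag{2}$$

For $d\ge1$, $\xi_d$ is at most $2^{d-1}$ and vanishes unless $R=1$ and $J>2^{d-1}$. Thus

$$E\xi_0^2\le1,\qquad E\xi_d^2\le2^{d-1}B(2^{d-2})\quad(d\ge1).\tag{3}$$

The expected size of a group with a given schedule is

$$2+k_1+\sum_{j=2}^r(k_j-k_{j-1})h(k_{j-1}).\tag{4}$$

**Lemma 1.** *Suppose that, throughout a class, $B(2^D)\le\varepsilon/2$, $E\xi_d^2\le v_d$, and a level-$d$ group has expected size at most $c_d$, where $v_d,c_d>0$. Put $\Sigma=\sum_{d\le D}\sqrt{v_dc_d}$. Then some $r$-wave protocol is $\varepsilon$-accurate and uses at most $8(64\varepsilon^{-2}\Sigma^2+\sum_{d\le D}c_d)$ subjects.*

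*Proof.* Run $\lceil64\varepsilon^{-2}\Sigma\sqrt{v_d/c_d}\,\rceil$ groups of level $d$. The estimate has variance at most $\varepsilon^2/64$ and, by (2), absolute bias at most $\varepsilon/2$. Its error exceeds $\varepsilon$ with probability at most $1/16$. The expected total size is at most one eighth of the stated bound. Abort if that bound would be exceeded, which has probability at most $1/8$. ∎

### Upper bound in Theorem 2

For level $d$, put $x=\lceil d/r\rceil+1$ and $m=\min(r,x)$. Each group draws $y$ uniformly from $\{0,\dots,m-1\}$ and uses

$$k_j=\min(2^d,\,2^{jx-y}).$$

Then $k_r=2^d$ and $Ek_1\le2^{x+1}/m$.

A term of the sum in (4) vanishes unless $k_{j-1}=2^{(j-1)x-y}$, and it is then at most $2^xk_{j-1}h(k_{j-1})$. Because $m\le x$, the exponents $(j-1)x-y$ are distinct for distinct pairs $(j,y)$. For every $q>0$,

$$\sum_{i\ge0}2^iq\,e^{-2^iq}\le2+\sum_{i\ge0}2^ie^{-2^i}<3.$$

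The sum in (4), averaged over $y$, is therefore at most $3\cdot2^x/m$. Also $2\le2^x/m$. Hence, for every model satisfying U, we may take

$$c_d=24\cdot2^{d/r}/m_r(d).\tag{5}$$

Under P($\delta$), (3) allows $v_d=2^{d+1}\exp(-\delta2^{d-2})$. Put $\lambda=\log_2(1/\delta)$ and $F=\delta^{-1-1/r}/m_r(\lambda)$. The function $m_r$ is 1-Lipschitz and at least 1, so $m_r(\lambda)/m_r(d)\le1+|d-\lambda|$. Therefore

$$v_dc_d\le48F\,(1+|d-\lambda|)\max(2^{d-\lambda},4^{d-\lambda})\exp(-2^{d-\lambda-2}).$$

Summing square roots gives $\Sigma^2\le CF$ with an absolute constant.

Let $D$ be the least integer with $2^D\ge\delta^{-1}\log(2/\varepsilon)$. Then $B(2^D)\le\varepsilon/2$ and $\sum_{d\le D}c_d\le48\cdot2^D$. The latter is $O(F\varepsilon^{-2})$, because $m_r(\lambda)\le2\cdot2^{\lambda/r}$. Lemma 1 completes the proof. ∎

### Upper bounds in Theorem 3

Under P($\alpha,K$),

$$B(k)=\int_0^\infty ke^{-ku}\,G(Q\le u)\,du\le K\,\Gamma(1+\alpha)\,k^{-\alpha}.$$

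Thus $h(k)\lesssim k^{-1-\alpha}$, and we may take $v_d\asymp2^{(1-\alpha)d}$ and $2^D\asymp\varepsilon^{-1/\alpha}$.

For finite $r$, use $k_j=\lceil2^{d\gamma_j/\gamma_r}\rceil$. Since $\gamma_1=1$ and $\gamma_j=1+(1+\alpha)\gamma_{j-1}$, every term of (4) is $O(2^{d/\gamma_r})$. For $r=\infty$, apply (5) with $\max(D,1)$ waves to get a bounded expected group size. In both cases $c_d\asymp2^{d/\gamma_r}$ is admissible, and

$$\Sigma\asymp\sum_{d\le D}2^{(1+1/\gamma_r-\alpha)d/2}.$$

The exponent is negative, zero or positive according as $\alpha$ is above, at or below $\alpha_r$. Lemma 1 gives the three bounds. In each case the term $\sum_{d\le D}c_d$ is of no larger order. ∎

## Appendix A3

We prove the lower bounds in Theorems 2 and 3, and Proposition 1.

### The two hypotheses

Use the layout of Appendix A1 with $\ell+1$ risk visits. Take $w_0,\dots,w_\ell>0$ with $2\sum_d w_d\le1$, and take $\eta_0,\dots,\eta_\ell\in[0,1/4]$. The types are as follows.

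| Type | Prior probability | Hazard $1/2$ at | $Q$ | $p$ |
|---|---|---|---|---|
| $(d,-)$ | $w_d$ | first $d$ risk visits | $2^{-d}$ | $1/2-\eta_d/2$ |
| $(d,+)$ | $w_d$ | first $d+1$ risk visits | $2^{-d-1}$ | $1/2+\eta_d$ |
| neutral | the remainder | no visit | $1$ | $1/2$ |

All other hazards are zero. A control's hazards are those of the type of its label $X$, so U holds.

If $X=V$, we call the subject the *donor* of that label, and its last natural mediator is Bernoulli($p$). If $X\ne V$, we call it a *follower* of $X$, and its last natural mediator is a fair coin.

This defines the alternative $P_1$. The null $P_0$ is the same with every $\eta_d$ replaced by zero. Both laws include the average over types.

We strengthen the investigator by revealing the tags $V_1,\dots,V_n$ of all potential controls at the outset. No death occurs during the label visits, and later interventions affect nothing. So any protocol can be simulated by the following game. In each wave, the investigator selects unused subjects and a label for each. The investigator then sees their death times and the last natural mediator of each completer.

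In Lemmas 2 and 3 we condition on distinct tags and on the protocol's randomization. Each label then has at most one donor.

The investigator's choices are functions of earlier observations, and the types are independent. The probability of a transcript therefore factors over labels. The factor for a label is the prior average, over its type, of the probabilities of the outcomes of the subjects who received it.

The *record* of a label is the largest number of risk visits survived by any of its followers so far, or $-1$ if it has had none. Let $H_d$ count the labels of type $(d,+)$ or $(d,-)$ that have a completing donor and a final record of at least $d$.

**Lemma 2.** $\mathrm{KL}(P_0\|P_1)\le4\sum_d\eta_d^2\,E_0H_d$.

*Proof.* The likelihood ratio is $\prod_i\Lambda_i$, where $\Lambda_i=1$ unless subject $i$ is a completing donor. In that case let $b_i$ be its last natural mediator. Let $\pi_{id}^\pm$ be the $P_0$-posterior probability, given the whole transcript, that $V_i$ has type $(d,\pm)$. Then

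$$\Lambda_i-1=(2b_i-1)\sum_d\eta_d(2\pi_{id}^+-\pi_{id}^-),\qquad|\Lambda_i-1|\le\tfrac12.$$

Under $P_0$, the bit $b_i$ is a fair coin. It is independent of the pair formed by the type of $V_i$ and the indicator that $i$ is a completing donor. By the tower property we may replace the posterior probabilities by type indicators inside the expectation. Hence $E_0(\Lambda_i-1)=0$.

Suppose the final record of $V_i$ is below $d$. Then its followers' outcomes are equally likely under $(d,+)$ and $(d,-)$, while the donor's completion is twice as likely under $(d,-)$. So $2\pi_{id}^+=\pi_{id}^-$.

The posterior probabilities sum to at most one. For a completing donor, the Cauchy–Schwarz inequality therefore gives

$$(\Lambda_i-1)^2\le4\sum_d\eta_d^2(\pi_{id}^++\pi_{id}^-)\,I(\text{final record of }V_i\ge d).$$

Apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le1/2$. Then take expectations and sum over $i$. ∎

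The next lemma is where the number of waves enters. Put $p_d=\frac32w_d2^{-d}$.

**Lemma 3.** *Every $r$-wave protocol with at most $n$ subjects satisfies $E_0H_d\le np_d\rho_d$ for each of the following choices of $\rho_d$.*

*(a) $\rho_d=1$. This also covers $r=\infty$.*

*(b) For any integers $0\le\ell_1\le\dots\le\ell_r\le d$,*

$$\rho_d=\max\Big\{2^{-\ell_1},\ \max_{2\le j\le r}\frac{2^{\ell_{j-1}-\ell_j}}{w_{\ell_{j-1}}}\Big\}.$$

*(c) If $d\ge r$, then $\rho_d=8\cdot2^{-d/r}/(r\min_{s\le d}w_s)$.*

*Proof.* Generate each subject's potential outcomes as donor and as follower from separate random inputs. This does not change the law of the game. Let $\mathcal E_i$ be the event that $V_i$ has type $(d,\pm)$ and that subject $i$ would complete as its donor. Then $P_0(\mathcal E_i)=p_d$, and $H_d\le\sum_iI(\mathcal E_i)$. This proves (a).

*A posterior bound.* Suppose that before some wave the record of $V_i$ is $s$, and let $s<s'\le d$. We claim that

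$$P_0(\mathcal E_i\mid\text{past})\le p_d\,2^{s'}/w_{s'}.\tag{6}$$

All followers so far died during the first $s'$ risk visits. At those visits the types $(s',-)$, $(d,+)$ and $(d,-)$ have the same hazards. The followers' outcomes thus have a common likelihood $f>0$ under these types.

If subject $i$ has been a donor and died, the left side of (6) is zero. Otherwise the numerator in Bayes' formula is $p_df$. The type $(s',-)$ alone contributes at least $w_{s'}2^{-s'}f$ to the denominator. The last mediators are fair coins under $P_0$ and cancel. This proves (6).

*Counting advances.* Fix a schedule as in (b). A follower of $V_i$ in wave $j$ makes an *advance* if all three of the following hold:

- $\mathcal E_i$ occurs;
- either $j=1$, or the record before wave $j$ is below $\ell_{j-1}$;
- the follower survives the first $\ell_j$ risk visits.

Every label counted by $H_d$ has an advance. To see this, take the first $j$ for which its record after wave $j$ is at least $\ell_j$. Such a $j$ exists because $\ell_r\le d$. If $j\ge2$, the earlier record is below $\ell_{j-1}\le\ell_j$. In either case a follower in wave $j$ attains the new record and makes an advance.

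On $\mathcal E_i$, a follower survives the first $\ell_j$ risk visits with probability $2^{-\ell_j}$. So a follower in wave 1 advances with probability at most $p_d2^{-\ell_1}$. By (6), a follower in wave $j\ge2$ whose label has record $s$ advances with conditional probability at most

$$p_d\,I(s<\ell_{j-1})\,2^{s'-\ell_j}/w_{s'}\qquad\text{for any }s'\text{ with }s<s'\le d.\tag{7}$$

Take $s'=\ell_{j-1}$ and sum over at most $n$ followers. This proves (b).

*Averaging over schedules.* For (c), put $x=\lfloor d/r\rfloor-1$. Use the $r$ schedules $\ell_j=jx+y$, for $y=1,\dots,r$. Each has $\ell_r\le d$, so the total number of advances over all these schedules is at least $rH_d$.

A follower in wave 1 contributes at most $p_d\sum_y2^{-x-y}\le p_d2^{-x}$ in expectation. A later follower contributes nothing if $s\ge d$. Otherwise take $s'=s+1$ in (7). Its conditional expected contribution is at most

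$$\frac{p_d\,2^{-x}}{w_{s+1}}\sum_{y:\ \ell_{j-1}\ge s+1}2^{s+1-\ell_{j-1}}\ \le\ \frac{p_d\,2^{1-x}}{w_{s+1}}.$$

Sum over followers, divide by $r$, and use $x>d/r-2$. ∎

**Lemma 4.** *Let $(a_d)$ be a probability vector with $24\varepsilon a_d\le w_d$ for all $d$, and put $\eta_d=6\varepsilon a_d/w_d$. Suppose $2^L\ge\max(16n^2,\varepsilon^{-2})$. Suppose also that the random model belongs to $\mathcal M$ with probability at least $15/16$ under each hypothesis. If an $r$-wave protocol with at most $n$ subjects is $\varepsilon$-accurate on the binary models in $\mathcal M$, then*

$$\frac1n\le1728\,\varepsilon^2\sum_d\frac{a_d^2\,2^{-d}\rho_d}{w_d}.\tag{8}$$

*Proof.* Under the null, $\psi=1/2$. Under the alternative, $\psi$ has mean $1/2+\frac12\sum_dw_d\eta_d=1/2+3\varepsilon$ and variance at most $2^{-L}/16$. It therefore exceeds $1/2+2\varepsilon$ with probability at least $15/16$.

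The event $\{\hat\psi>1/2+\varepsilon\}$ thus has probability at most $5/16$ under the null and at least $10/16$ under the alternative. Tags collide with probability at most $1/16$. So for some distinct tags and some value of the randomization, the conditional total variation distance is at least $1/4$.

Pinsker's inequality gives $\mathrm{KL}(P_0\|P_1)\ge1/8$. Lemmas 2 and 3 bound this divergence by $216\,n\varepsilon^2\sum_da_d^22^{-d}\rho_d/w_d$. ∎

### Lower bound in Theorem 2

Put $\ell=\lfloor\log_2(1/\delta)\rfloor-1$ and $\ell_j=\lfloor j\ell/r\rfloor$. Choose

$$w_s=\frac1{8(\ell+1)}+\frac{\#\{1\le j\le r:\ell_j=s\}}{8r}+\frac{I(s=\ell)}4.$$

These weights sum to $1/2$. Every type has $Q\ge2^{-\ell-1}\ge\delta$, so every realization lies in $\mathcal M_\delta$. Let $a$ be the point mass at $\ell$. This is allowed because $w_\ell\ge1/4\ge24\varepsilon$.

Lemma 3 gives three bounds:

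- By (b), we may take $\rho_\ell\le16r\,2^{-\ell/r}$.
- If $\ell\ge r$, by (c) we may take $\rho_\ell\le64(1+\ell/r)\,2^{-\ell/r}$.
- If $\ell<r$, by (a) we may take $\rho_\ell=1\le2\cdot2^{-\ell/r}$.

Hence $\rho_\ell\le64\,m_r(\ell)\,2^{-\ell/r}$ is always available. Substitute this into (8), and use $2^{-\ell}\le4\delta$ and $\ell\le\log_2(1/\delta)$. This gives the lower bound.

Only $n\le\delta^{-2}\varepsilon^{-2}$ needs to be considered. So $t_0=L+\ell+2=O(\log(1/(\varepsilon\delta)))$ suffices. ∎

### Lower bounds in Theorem 3

Put $w_d=w_02^{-\alpha d}$ with $w_0=2^{-\alpha}(1-2^{-\alpha})/4$. Let $\ell$ be the largest integer with $w_\ell\ge24\varepsilon$, so that $2^\ell\asymp\varepsilon^{-1/\alpha}$.

Suppose each type $(d,\pm)$ occupies a fraction at most $2w_d$ of the strings. Then for $u<1$,

$$G(Q\le u)\le4\sum_{d:\ 2^{-d}\le2u}w_d\le u^\alpha,$$

so the model lies in $\mathcal M_{\alpha,K}$. By Chebyshev's inequality, the supposition fails with probability at most $2^{1-L}\sum_d1/w_d$. Only $n$ polynomial in $1/\varepsilon$ needs to be considered. All the conditions on $L$ in Lemma 4 can therefore be met with $L=O(\log(1/\varepsilon))$.

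For finite $r$, apply Lemma 3(b) with $\ell_j=\lceil d\gamma_j/\gamma_r\rceil$. We have $\ell_1\ge d/\gamma_r$ and

$$(1+\alpha)\ell_{j-1}-\ell_j\le1+\alpha-d/\gamma_r.$$

Hence $\rho_d\lesssim2^{-d/\gamma_r}$. For $r=\infty$ the same bound follows from Lemma 3(a). Now (8) gives

$$\frac1n\lesssim\varepsilon^2\sum_{d=0}^\ell a_d^2\,2^{(\alpha-1-1/\gamma_r)d}.$$

Take $a$ to be the point mass at $0$ if $\alpha>\alpha_r$, uniform if $\alpha=\alpha_r$, and the point mass at $\ell$ if $\alpha<\alpha_r$. This gives the three lower bounds. ∎

### Proof of Proposition 1

Insert idle visits, with fair and irrelevant mediators and no deaths, between the label visits and the risk visits. A subject entering at time $e\ge0$ has its label fixed by time $e+L$. It has its first risk visit at time $e+t_0-\ell-1$.

Subjects who never reach a risk visit reveal nothing about the types. The others enter by time $(r-\kappa)t_0+\ell+1$. If $\kappa t_0>(r+1)(L+\ell+1)$, these entry times are covered by $r$ consecutive half-open intervals of length $t_0-L-\ell-1$.

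Each subject's enrolment and label are fixed before anyone from the same or a later interval reaches a risk visit. The game above, with all tags revealed and one wave per interval, can therefore simulate the trial. Lemmas 2–4 apply unchanged. ∎

## References

Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* 50.

Díaz, I., Williams, N. and Rudolph, K. E. (2023). Efficient and flexible causal mediation with time-varying mediators, treatments, and confounders. arXiv:2203.15085.

Didelez, V., Dawid, A. P. and Geneletti, S. (2006). Direct and indirect effects of sequential treatments. *UAI*.

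Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Imai, K., Tingley, D. and Yamamoto, T. (2013). Experimental designs for identifying causal mechanisms. *Journal of the Royal Statistical Society A* 176.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

Moreno-Betancur, M. et al. (2021). Mediation effects that emulate a target randomised trial. *Statistical Methods in Medical Research* 30. arXiv:1907.06734.

Neu, G. and Bartók, G. (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.

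Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Wang, Z. et al. (2023). Targeted maximum likelihood based estimation for longitudinal mediation analysis. arXiv:2304.04904.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zheng, W. and van der Laan, M. J. (2012). Causal mediation in a survival setting with time-dependent mediators. U.C. Berkeley Division of Biostatistics Working Paper 295.

Zheng, W. and van der Laan, M. J. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. *Journal of Causal Inference* 5.
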